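# The Complexity of Newton-Type Methods with Decreasing Norm of the Gradient on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the inexact generalized Newton methods of Pu, we determine how fast a method can be if the norm of the gradient is not allowed to increase. The objective function is convex and has a Lipschitz $p$-th derivative. The methods are deterministic. They may use all derivatives at accepted points, but only function values and gradient norms at rejected points. The lower bounds hold in high dimension.

For $p=1,2,3$ the optimal number of iterations to reach gradient norm $\varepsilon$ is of order $\varepsilon^{-1/p}$, up to an additive logarithm. One inexact generalized Newton algorithm attains all three bounds, and no method of this type can be accelerated. For $p\ge4$ no bound exists in terms of the Lipschitz constant, the size of the level set, the initial gradient norm and $\varepsilon$. For $p\ge2$ the known accelerated rates remain unattainable even if the norm may exceed its initial value by a fixed factor.

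*Key words:* Inexact Newton method, Generalized Newton method, Gradient norm, Global complexity, Lower bound, Superlinear rate.

## 1. Introduction

Let $f:R^n\to R$ be convex, $g=\nabla f$ and $g_k=g(x_k)$. An inexact Newton method [1] for $g(x)=0$ computes an approximate solution of

$$V_ks+g_k=0,$$

where $V_k$ is the Hessian or an element of Clarke's generalized Hessian $\partial^2f(x_k)$. A classical way to make the method globally convergent is to modify the step until

$$\|g_{k+1}\|\le\|g_k\|. \tag{1}$$

Eisenstat and Walker [2] developed this approach for smooth equations, and Martínez and Qi [3] for nonsmooth ones. Pu [4] treated uniformly convex functions with Lipschitz gradient by bending the search path towards $-g_k$. The same merit function is used in Newton-MR [5].

The modern global rates were obtained without requiring (1). If the $p$-th derivative is Lipschitz, regularized Newton methods have complexity $O(\varepsilon^{-1/p})$ for $p=2$ [6, 7, 8] and for $p=3$ [9]. Semismooth versions with global rates are given in [10, 11]. Accelerated methods reach $\|g\|\le\varepsilon$ in $O(\varepsilon^{-2/(3p+1)})$ steps, up to logarithms [12].

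Lower bounds are known for unrestricted methods [13, 14], for ball oracles [15] and for nonadaptive anytime gradient methods [16]. They do not show what condition (1) costs. In this paper we answer that question for every $p$.

We take $x_0=0$. Let $\mathcal F_p(L,R)$ consist of the convex functions with a nonempty set $X_*$ of minimizers such that

$$\|D^pf(x)-D^pf(y)\|\le L\|x-y\|\ \text{ for all }x,y,\qquad \operatorname{dist}(x,X_*)\le R\ \text{ if } f(x)\le f(x_0).$$

Thus $p=1$ is the case of LC gradient. Put

$$Q=LR^p/\varepsilon .$$

**Definition 1.1.** A *method* is a deterministic procedure which starts with the germ of $f$ at $x_0$ and the subspace $S=\{0\}$, and uses two operations.

- *Trial.* Add any one vector to $S$, and obtain the restrictions of $f$ and $\|g\|$ to the whole of $S$.
- *Iteration.* Accept a point of $S$ as the next iterate $x_k$, and obtain the germ of $f$ at $x_k$. This includes all derivatives and generalized derivatives.

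The method is *norm-decreasing* if (1) always holds. It is *$B$-bounded* if always $\|g_k\|\le B\|g_0\|$.

Linear algebra is free in this model, and so are exact searches over $S$. A line search needs one trial, and the curved search of [4] needs two. Norm-decreasing methods are 1-bounded, as are methods which apply the nonmonotone rule of [17] to $\|g\|$. Approximate norm descent with summable relative tolerances [18] is $B$-bounded for some $B>1$.

**Definition 1.2.** We say that *$B$-bounded methods need $K$ iterations* if the following holds. Let $n>m+K$, and take any $B$-bounded method on $R^n$ which makes at most $m$ trials before its $K$-th iteration. Then there is $f\in\mathcal F_p(L,R)$ with $\|g_0\|=2\varepsilon$ and $\|g_k\|>\varepsilon$ for all $k<K$.

The table gives the number of iterations required to halve the gradient norm, for large $Q$. The last two rows are proved in this paper.

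| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| Unrestricted (known upper bounds, up to logarithms) | $Q^{1/2}$ | $Q^{2/7}$ | $Q^{1/5}$ | $Q^{2/(3p+1)}$ |
| Norm-decreasing, or 1-bounded | $\Theta(Q)$ | $\Theta(Q^{1/2})$ | $\Theta(Q^{1/3})$ | unbounded |
| $B$-bounded, fixed $B>1$ | not treated | $\Omega(Q^{1/3})$ | $\Omega(Q^{1/4})$ | $Q^{1/p}$, up to a factor $\log\log Q$ |

The upper bounds in the second row rest on a second order form of cocoercivity (Lemma 2.1). It also shows that the steps of [6, 7, 8] satisfy (1) once their regularization constants are large enough. We have not seen this fact stated before.

Section 2 gives the algorithm and proves its global and superlinear rates. Section 3 proves the lower bounds of the second row, and Section 4 proves the third row. Section 5 discusses the assumptions. Vector norms are Euclidean, and derivatives carry the induced norms.

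## 2. An Inexact Generalized Newton Algorithm with Decreasing Gradient Norms

Given $g$, a positive semidefinite matrix $A$ and $\lambda>0$, we use the forcing condition

$$\|r\|\le\tfrac14\min\{\lambda\|s\|,\ \|g+\lambda s\|\},\qquad r=g+(A+\lambda I)s. \tag{2}$$

The exact solution of $(A+\lambda I)s=-g$ satisfies it. For $A=0$ it means $s=-g/\lambda$.

**Algorithm 2.1.** *Let $\beta>0$. For $k=0,1,\dots$, while $g_k\ne0$:*

1. *Choose $V_k\in\partial^2f(x_k)$ and put $\lambda=\beta\|g_k\|$.*
2. *Try first a step $s$ satisfying (2) with $g=g_k$ and $A=V_k$, and then $s=-g_k/\lambda$. A step is successful if*

$$\|g(x_k+s)\|\le\|g_k\|\quad\text{and}\quad f(x_k+s)\le f(x_k)-\frac{\|g(x_k+s)\|^2}{2\lambda}, \tag{3}$$

*or if*

$$\|g(x_k+s)\|\le\tfrac12\|g_k\|\quad\text{and}\quad f(x_k+s)\le f(x_k). \tag{4}$$

3. *At the first success set $x_{k+1}=x_k+s$. If both steps fail, double $\lambda$ and return to 2.*

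The algorithm does not need $p$, $L$ or $R$. The search on $\lambda$ and the second inequality in (3) follow the ideas of [9, 10]. We shall show that the first inequality in (3) can be imposed without slowing the method down.

**Lemma 2.1.** *Let $f$ be convex with an $L$-Lipschitz $p$-th derivative, $p\in\{1,2,3\}$. Put $A=0$ if $p=1$, and $A=\nabla^2f(x)$ otherwise. Then for every $s$,*

$$\|g(x+s)-g(x)-As\|^2\le4L\|s\|^{p-1}\langle g(x+s)-g(x),s\rangle. \tag{5}$$

*Proof.* For $p=1$ this follows from the usual cocoercivity of the gradient. Let $p=2$ or $3$. For $0\le t\le1$ define

$$\psi_t(z)=\langle g(z+ts)-g(z),s\rangle .$$

By convexity, $0\le\psi_t\le\psi_1$ on $R^n$. We have

$$\nabla\psi_t(z)=[\nabla^2f(z+ts)-\nabla^2f(z)]s .$$

If $p=2$, this gradient has Lipschitz constant $2L\|s\|$. If $p=3$, its derivative is $[D^3f(z+ts)-D^3f(z)][s]$, of norm at most $L\|s\|^2$. In both cases $\ell=2L\|s\|^{p-1}$ is a Lipschitz constant.

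A nonnegative function with $\ell$-Lipschitz gradient satisfies Glaeser's inequality $\|\nabla\psi\|^2\le2\ell\psi$, as one sees by taking a gradient step with stepsize $1/\ell$. Hence

$$\|\nabla\psi_t(x)\|^2\le4L\|s\|^{p-1}\psi_1(x).$$

Since $g(x+s)-g(x)-As=\int_0^1\nabla\psi_t(x)\,dt$, we obtain (5). ∎

Neither side of (5) is estimated through the size of the Hessian. For $p=3$, a related pointwise bound on the third derivative of a convex function is due to Nesterov [19].

**Lemma 2.2.** *In the setting of Lemma 2.1, let $g=g(x)\neq0$, let $s$ satisfy (2), and suppose $\lambda^p\ge20L\|g\|^{p-1}$. Then $g^+=g(x+s)$ satisfies*

$$\|g^+\|\le\|g\|,\qquad f(x+s)\le f(x)-\frac{\|g^+\|^2}{2\lambda}.$$

*Proof.* Put

$$E=g^+-g-As,\qquad a=\langle g^+-g,s\rangle\ge0,\qquad \omega=4L\|s\|^{p-1}.$$

Then $g^++\lambda s=r+E$, and $\|E\|^2\le\omega a$ by (5). Condition (2) gives $s\ne0$. From $\lambda\|s\|^2\le\langle r-g,s\rangle$ we get $\lambda\|s\|\le\frac43\|g\|$. It follows that

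$$\omega\|g\|\le\tfrac4{15}\lambda^2\|s\|,\qquad \omega\le\tfrac{16}{45}\lambda. \tag{6}$$

For the first inequality use $\|g\|=\lambda\|s\|$ when $p=1$, and $\|s\|^{p-2}\le\frac43(\|g\|/\lambda)^{p-2}$ when $p=2,3$. The second follows from the first.

Expanding the squares gives the identity

$$\|g\|^2-\|g^+\|^2=2\lambda a+\|g+\lambda s\|^2-\|r+E\|^2. \tag{7}$$

By (2), $\|r+E\|^2\le\frac18\|g+\lambda s\|^2+2\omega a$. So (6) and (7) give $\|g^+\|\le\|g\|$.

Next,

$$a=\langle-\lambda s+r+E-g,s\rangle\le(\|g\|+\|E\|)\|s\|.$$

Let $u=\|E\|/(\lambda\|s\|)$. By (6), $u^2\le\frac4{15}+\frac{16}{45}u$, so $u\le\frac34$. Therefore $\|g^++\lambda s\|\le\lambda\|s\|$, which is equivalent to $\langle g^+,s\rangle\le-\|g^+\|^2/(2\lambda)$. Finally, $f(x+s)\le f(x)+\langle g^+,s\rangle$ by convexity. ∎

When $r=0$, (5) and (7) give $\|g^+\|\le\|g\|$ as soon as $\lambda\ge2L\|s\|^{p-1}$. For $p=2$ this covers the cubic Newton step of [6], where $\lambda=M\|s\|/2$, if $M\ge4L$. It also covers the step of [7, 8] if $\lambda\ge\sqrt{2L\|g\|}$.

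**Theorem 2.1.** *Let $f\in\mathcal F_p(L,R)$ with $p\in\{1,2,3\}$, and let $0<\varepsilon<\|g_0\|$. Algorithm 2.1 is well defined and norm-decreasing. It reaches $\|g_k\|\le\varepsilon$ within*

$$320\,Q^{1/p}+(1+8\beta R)\left\lceil\log_2(\|g_0\|/\varepsilon)\right\rceil \tag{8}$$

*iterations.*

*Proof.* By Lemma 2.2, iteration $k$ ends with

$$\lambda\le\max\{\beta\|g_k\|,\ 2(20L\|g_k\|^{p-1})^{1/p}\}.$$

Both $\|g_k\|$ and $f(x_k)$ are nonincreasing.

Let $G=2^j\varepsilon$ with $j\ge1$. The indices $k$ with $G/2<\|g_k\|\le G$ are consecutive. At the first of them, $f(x_k)-\min f\le GR$. A step between two such indices cannot satisfy (4). So it satisfies (3), and it reduces $f$ by at least $G^2/(8\lambda)$. The number of these indices is therefore at most

$$1+8\beta R+16(20Q\,2^{-j})^{1/p}.$$

Summing over $1\le j\le\lceil\log_2(\|g_0\|/\varepsilon)\rceil$ gives (8). ∎

Each of these iterations doubles $\lambda$ at most $\max\{0,\lceil\log_2((20Q)^{1/p}/(\beta R))\rceil\}$ times. Thus the number of trials is also independent of $n$.

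We recall the local assumption of [4].

**Assumption A1.** As $x\to x_*$, uniformly in $V\in\partial^2f(x)$,

$$g(x)-g(x_*)-V(x-x_*)=o(\|x-x_*\|).$$

It holds *with degree $\rho$* if the right side is $O(\|x-x_*\|^\rho)$. For $p\ge2$ it always holds with degree 2.

**Theorem 2.2.** *Let $f\in\mathcal F_p(L,R)$ with $p\le3$. Suppose $f$ is uniformly convex near a minimizer $x_*$ and satisfies A1 there. Then Algorithm 2.1 either stops at $x_*$ or converges to it superlinearly. If A1 holds with degree $\rho\in(1,2]$, the order is at least $\rho$.*

*Proof.* Theorem 2.1 gives $g_k\to0$, so $f(x_k)\to\min f$ and $d=x_k-x_*\to0$. Let $\mu$ be the local modulus of convexity. For large $k$ we have $V_k\succeq\mu I$ and $\mu\|d\|\le\|g_k\|=O(\|d\|)$.

For the first step tried, $\lambda=O(\|d\|)$ and $\|s\|\le\|g_k\|/\mu$. Hence $r=O(\|d\|^2)$. Since

$$(V_k+\lambda I)(d+s)=(V_kd-g_k)+\lambda d+r,$$

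we get $\|d+s\|=o(\|d\|)$, or $O(\|d\|^\rho)$ under the stronger assumption. Consequently $\|g(x_k+s)\|=o(\|g_k\|)$ and $f(x_k+s)-\min f=o(\|d\|^2)$. As $f(x_k)-\min f\ge\mu\|d\|^2/2$, this step satisfies (4) for large $k$. ∎

## 3. Lower Bounds for Methods with Decreasing Gradient Norms

In this section $C$ and $c$ are positive constants depending only on $p$. Let $K\ge2$, and let $e_0,\dots,e_K$ be orthonormal. Write

$$h=\langle x,e_0\rangle,\qquad y=x-he_0,\qquad y_i=\langle x,e_i\rangle .$$

Our functions decrease along $e_0$. At heights $0<h_1<\dots<h_K$ they acquire gradient components in the unknown directions $e_1,\dots,e_K$. A method which passes too many of these heights at once increases the gradient norm. The next lemma adapts the resisting oracle argument of [13] to this situation.

**Lemma 3.1.** *Let $f\in\mathcal F_p(L',R')$ be a fixed function of $(h,\|y\|,y_1,\dots,y_K)$ with $\|g(0)\|=1$. Assume:*

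*(a) where $h<h_i$, this function does not depend on the arguments $y_i,\dots,y_K$;*

*(b) if $1\le j<K$, $y_j=\dots=y_K=0$ and $\|g(x)\|\le B$, then $h<h_{j+1}$ and $\|g(x)\|>1/2$.*

*Then $B$-bounded methods need $K$ iterations whenever $Q\ge2L'R'^p$.*

*Proof.* With $\alpha=R/R'$, the function $2\varepsilon\alpha f(x/\alpha)$ belongs to $\mathcal F_p(L,R)$. So it suffices to argue for $f$ and $\varepsilon=1/2$.

Fix $e_0$. We choose $e_k$ at the moment when $x_k$ is accepted, orthogonal to the current $S$ and to $e_0,\dots,e_{k-1}$. There is room for all these vectors because $n>m+K$.

Suppose $e_1,\dots,e_{k-1}$ have been chosen and $h(x_i)<h_{i+1}$ for all $i<k$. By (a), the germs at these iterates do not depend on $e_k,\dots,e_K$. Any two choices of $e_k,\dots,e_K$ orthogonal to $S$ differ by an orthogonal map which fixes $S$ pointwise and fixes $e_0,\dots,e_{k-1}$. So the restrictions of $f$ and $\|g\|$ to $S$ do not depend on the choice either.

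We can therefore answer all trials until the method accepts $x_k$. At that point $y_k=\dots=y_K=0$ and $\|g_k\|\le B$. For $k<K$, (b) gives $h(x_k)<h_{k+1}$ and $\|g_k\|>1/2$. This completes the induction. Finally, choose $e_K$ orthogonal to $S$ and to the preceding vectors. ∎

For $p\ge2$ we may add any quadratic to $f$ without changing $L$. We use this freedom to confine the iterates near the $h$-axis. We also use

$$Z(x)=M(\|x\|-D)_+^{p+1},\qquad M\ge1,\quad D\ge2 .$$

This function is convex. Its $p$-th derivative is $CM$-Lipschitz, because the $j$-th derivative of $\|x\|$ is $O(\|x\|^{1-j})$. Its radial and tangential curvatures give

$$\nabla^2Z(x)\succeq M(\|x\|/2)^{p-1}I\qquad\text{for }\|x\|\ge2D. \tag{9}$$

**Lemma 3.2.** *Let $p\ge2$ and $\mu>0$. Let $W$ be a $C^2$ function of the form considered in Lemma 3.1, satisfying (a) and $\nabla W(0)=0$. Suppose that $\partial_{hh}W\ge-\mu$ everywhere, and that $\nabla^2(W+Z)\succeq0$ outside some ball. Put*

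$$F=-h+\tfrac32\mu h^2+W+Z,\qquad \phi_j(h)=[\partial_hF(he_0)]^2+\sum_{i\ge j}\langle\nabla F(he_0),e_i\rangle^2,$$

*and suppose that*

$$\phi_j(h)>B^2\ \ (1\le j<K,\ h\ge h_{j+1}),\qquad |\partial_hF(he_0)|>\tfrac12\ \ (h\le h_K). \tag{10}$$

*Then, for large $\Lambda$, the function $f=F+\frac\Lambda2\|y\|^2$ is uniformly convex with modulus $\mu$, has $\|g(0)\|=1$, and satisfies (a) and (b).*

*Proof.* Outside the ball, $\nabla^2f\succeq\min\{3\mu,\Lambda\}I$. Inside it, $\|\nabla^2F\|\le C_1$ for some $C_1$, and $\partial_{hh}F\ge2\mu$. For $d=te_0+v$ with $v\perp e_0$,

$$\langle\nabla^2f\,d,d\rangle\ge2\mu t^2-2C_1|t|\|v\|+(\Lambda-C_1)\|v\|^2\ge\mu\|d\|^2$$

if $\Lambda$ is large. Clearly $g(0)=-e_0$, and (a) holds.

Suppose $\|g(x)\|\le B$. Uniform convexity gives $\|x\|\le(B+1)/\mu$. On this ball $\nabla F$ is bounded independently of $\Lambda$, so $\|y\|=O(1/\Lambda)$.

If also $y_j=\dots=y_K=0$, the components of $g(x)$ along $e_0,e_j,\dots,e_K$ are those of $\nabla F(x)$. They differ from those of $\nabla F(he_0)$ by $O(1/\Lambda)$. The strict inequalities (10) have a positive margin on the compact range $|h|\le(B+1)/\mu$. Hence (b) holds for large $\Lambda$. ∎

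In all applications below, $\partial_hF(he_0)\le-1$ for $h\le0$. So (10) has to be checked only for $h\ge0$.

**Theorem 3.1.** *Let $p\in\{1,2,3\}$. For $Q\ge C$, 1-bounded methods need $\lfloor cQ^{1/p}\rfloor$ iterations.*

*Proof.* By Lemma 3.1, it suffices to construct for each $K$ a function satisfying (a) and (b) with $B=1$, $L'\le C$ and $R'\le CK$.

*The case $p=1$.* Take $h_i=4i$, $D=4K+4$ and $\delta_i>0$ with $\delta_i^2=2^{i-K-1}$. Let

$$f=-h+\tfrac12\sum_{i=1}^Ku_i^2+(h-D)_+^2,\qquad u_i=\big(\delta_i(h-h_i)-y_i\big)_+ .$$

This is a quadratic penalty function of the kind used in the applications of [4]. It is convex and satisfies (a). Since $\sum\delta_i^2<1$, we may take $L'=4$.

If $f(x)\le0$, then $0\le h\le2D$ and $\sum u_i^2\le4D$. Changing $h$ to $D+\frac12$ and increasing each $y_i$ by $u_i+2D\delta_i$ produces a minimizer. So we may take $R'=5D$.

Suppose $y_j=\dots=y_K=0$ and $\|g\|\le1$. Then $h<D$, since otherwise $u_K\ge4\delta_K>1$. Hence

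$$\|g\|^2=\Big(1-\sum\delta_iu_i\Big)^2+\sum u_i^2\ \ge\ 1+\sum(u_i^2-2\delta_iu_i).$$

Assume $h\ge h_{j+1}$, and let $l\ge j+1$ be the last index with $h_l\le h$. The terms with $i>l$ vanish. The term $i=l-1$ is at least $8\delta_{l-1}^2$, because $u_{l-1}\ge4\delta_{l-1}$. Each remaining term is at least $-\delta_i^2$, and $\sum_{i\le l}\delta_i^2\le4\delta_{l-1}^2$. Thus $\|g\|>1$, a contradiction.

Moreover, $\langle g,e_0+\sum\delta_ie_i\rangle=-1$, so $\|g\|\ge1/\sqrt2$. This proves (b).

*The cases $p=2,3$.* Let $\delta_i>0$ with $\sum\delta_i^2\le1$. Put $\varrho=(1+\|y\|^2)^{1/2}$ and

$$W=\sum_{i=1}^Kk_i(x)(y_i+\delta_i)^2,\qquad k_i=\chi\big((h-h_i)_+^{p-1},\varrho^{p-1}\big),\qquad \chi(\tau,\sigma)=\frac{\tau^4}{(\tau+\sigma)^3}. \tag{11}$$

Then $W$ is $C^{p+1}$ and satisfies (a). The function $\chi$ is convex and nondecreasing in $\tau\ge0$, so $\partial_{hh}W\ge0$.

We show that $D^{p+1}W$ is bounded independently of $K$ and $n$. By homogeneity, $\|D^l\chi\|\le C(\tau+\sigma)^{1-l}$. We claim that

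$$\|D^jk_i\|\le C\varrho^{p-1-j},\qquad p-1\le j\le p+1. \tag{12}$$

It suffices to check this where $h>h_i$.

- For $p=2$, the $j$-th derivatives of the two arguments of $\chi$ are $O(\varrho^{1-j})$ for $j\ge1$. The term of the chain rule containing $D^l\chi$, $l\ge1$, is therefore $O(\varrho^{1-l}\varrho^{l-j})$.
- For $p=3$, the two arguments are quadratic polynomials. Their $j$-th derivatives are $O(\xi^{2-j})$, where $\xi=(\tau+\sigma)^{1/2}\ge\varrho$. The chain rule gives $\|D^jk_i\|\le C\xi^{2-j}$.

This proves (12). Now let $q_i=(y_i+\delta_i)^2$. For a unit vector $d$,

$$\sum q_i\le2\varrho^2,\qquad \sum|Dq_i[d]|\le3\varrho,\qquad \sum D^2q_i[d,d]\le2 .$$

Leibniz's rule and (12) give $\|D^{p+1}W\|\le C$.

Since $W$ vanishes near $0$, Taylor's formula gives $\|\nabla^2W(x)\|\le C\|x\|^{p-1}$. By (9), a constant $M$ depending only on $p$ makes $\nabla^2(W+Z)\succeq0$ for $\|x\|\ge2D$.

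It remains to check (10). Put $\kappa(t)=\chi(t_+^{p-1},1)$. Then $\kappa(t)\ge t/8$ for $t\ge1$, and $0\le\kappa'(t)\le(p-1)t^{p-2}$ for $t>0$. On the axis,

$$\langle\nabla F,e_i\rangle=2\delta_i\kappa(h-h_i)\ \ (h\in R),\qquad \partial_hF=-1+3\mu h+\sum\delta_i^2\kappa'(h-h_i)\ \ (0\le h\le D). \tag{13}$$

Choose

$$w=2048,\quad h_i=iw,\quad D=(K+1)w,\quad \delta_i^2=\frac{2^{i-K}}{64w},\quad \mu=\frac{w\delta_1^2}{3D}.$$

For $h_l\le h\le h_l+w$,

$$\sum\delta_i^2\kappa'(h-h_i)\le2w\delta_l^2\sum_{t\ge0}(t+1)2^{-t}=8w\delta_l^2 .$$

Thus $\partial_hF\le-1+9w\delta_l^2<-\frac12$. We also have $\partial_hF<-\frac12$ on $[0,h_1]$.

If $l\ge j+1$, the component along $e_{l-1}$ occurs in $\phi_j$. Hence

$$\phi_j(h)\ge1-18w\delta_l^2+4\delta_{l-1}^2(w/8)^2=1+\delta_l^2\Big(\frac{w^2}{32}-18w\Big)>1 .$$

For $h\ge D$ we have $\phi_j(h)\ge4\delta_K^2(w/8)^2=2$. So (10) holds with $B=1$.

Lemma 3.2 now gives a function with $L'\le C$. If $f(x)\le f(0)=0$, then $Z(x)\le\|x\|$, and so $\|x\|\le2D$. We may take $R'=4D\le CK$. ∎

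With $\beta\le1/R$, the bound (8) matches Theorem 3.1 up to a constant factor and the additive logarithm. For $p\ge4$ the situation changes, because quartic polynomials can also be added without changing $L$.

**Theorem 3.2.** *Let $p\ge4$. There is a constant $Q_0$, depending only on $p$, such that for every $Q\ge Q_0$ and every $K$, 1-bounded methods need $K$ iterations.*

*Proof.* Fix a smooth function $b:R\to[0,1]$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take widths $w_i>0$ and amplitudes $0<\gamma_i\le w_i^p$. Put $h_1=w_1$, $h_{i+1}=h_i+w_i$ and $D=h_K+w_K$. For $P>0$ let

$$W=Ph^2\|y\|^2+\sum_{i=1}^K\gamma_iw_i\,b\Big(\frac{h-h_i}{w_i}\Big)\sin\frac{y_i}{w_i}. \tag{14}$$

Then (a) holds and $\nabla W(0)=0$.

At any point, at most one of the factors $b$ has a nonzero derivative of positive order. The corresponding term has $(p+1)$-th derivative at most $C\gamma_iw_i^{-p}\le C$. In a unit direction $d$, the other terms of the sum contribute at most $\sum|\langle d,e_i\rangle|^{p+1}\le1$. The quartic term contributes nothing, since $p\ge4$. Hence $\|D^{p+1}W\|\le C$ for every $P$.

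Put $\theta=\max|b''|\cdot\max_i\gamma_iw_i^{-2}$. Then

$$\partial_{hh}W\ge2P\|y\|^2-\theta\|y\|\ge-\frac{\theta^2}{8P}. \tag{15}$$

For any $\mu>0$, this is at least $-\mu$ when $P$ is large. With $P$ fixed, $\|\nabla^2W\|=O(1+\|x\|^2)$. Since $p-1>2$, (9) with $M=1$ shows that $\nabla^2(W+Z)\succeq0$ outside some ball. On the axis,

$$\langle\nabla F,e_i\rangle=\gamma_i\ \ (h\ge h_i+w_i),\qquad \partial_hF=-1+3\mu h\ \ (0\le h\le D). \tag{16}$$

Now choose $w_i=1/K$ and $\gamma_i=K^{-p}$ for $i<K$, and $w_K=\gamma_K=2$. Then $h_K=1$ and $D=3$. Take $\mu=K^{-2p}/20$. By (16),

$$\phi_j(h)\ge1-18\mu+K^{-2p}>1\quad(h_{j+1}\le h\le3),\qquad \phi_j(h)\ge4\quad(h\ge3).$$

The second condition in (10) also follows from (16). So Lemma 3.2 applies with $B=1$ and $L'\le C$.

Finally, $W\ge-5$. Thus $f(x)\le0$ implies $Z(x)\le\|x\|+5$, and hence $\|x\|\le5$. We may take $R'=10$. Neither $L'$ nor $R'$ depends on $K$, and Lemma 3.1 completes the proof. ∎

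## 4. Methods which Allow a Bounded Increase of the Gradient Norm

The examples of Section 3 make the gradient norm increase by very small amounts. The next theorem shows that the loss of the accelerated rate does not depend on this. Constants may now depend on both $p$ and $B$.

**Theorem 4.1.** *Let $p\ge2$, $B\ge1$ and $Q\ge C$. Then $B$-bounded methods need $\lfloor cQ^{\alpha_p}\rfloor$ iterations, where*

$$\alpha_2=\tfrac13,\qquad \alpha_3=\tfrac14,\qquad \alpha_p=\tfrac1p\quad(p\ge4).$$

*The function in Definition 1.2 can be taken uniformly convex with modulus $\|g_0\|/R$.*

*Proof.* In each case we take $h_i=iw$, $D=(K+1)w$ and $\mu=1/(24D)$, and apply Lemma 3.2. Uniform convexity and $\|g(0)\|=1$ allow $R'=1/\mu=24D$. After the scaling in Lemma 3.1, the modulus becomes $2\varepsilon/R$.

For $p=2$ use (11) with $\delta_i^2=1/(8K)$ and $w=12B\sqrt K$. By (13), $\partial_hF\le-\frac34$ on $[0,D]$. For $h\ge h_{j+1}$, the component along $e_j$ is at least $\delta_jw/4>B$. So (10) holds, and $L'R'^2\le CK^3$.

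For $p\ge4$ use (14) with $w_i=\gamma_i=w=2B$ and large $P$. Then (16) gives (10), and $L'R'^p\le CK^p$.

For $p=3$ use (14) with $P=1$, $\gamma_i=2B$ and $w_i=w=C_2K^{1/3}$. Here $\theta=2B\max|b''|/w^2$. If $C_2$ is large, then $\gamma_i\le w^3$ and $\theta^2/8\le\mu$. So (15) gives $\partial_{hh}W\ge-\mu$.

Since $P=1$, the estimate following (14) still gives $\|D^4W\|\le C$. The derivatives of $W$ of order at most three vanish at $0$, so $\|\nabla^2W\|\le C\|x\|^2$. A constant $M$ therefore suffices in (9). Again (16) gives (10), and now $L'R'^3\le CK^4$.

Lemma 3.1 yields the three bounds. ∎

In every case $\alpha_p>2/(3p+1)$. For $p\ge4$ the exponent is sharp, as the proximal point method shows.

**Theorem 4.2.** *Let $p\ge2$, $B>1$ and $Q\ge C$. There is a $B$-bounded method which, for every $f\in\mathcal F_p(L,R)$ with $\|g_0\|=2\varepsilon$, reaches $\|g\|\le\varepsilon$ in $O(Q^{1/p}\log\log Q)$ iterations and trials.*

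*Proof.* Let $\delta=\min\{B-1,1\}/8$. Rescale so that $\|g_0\|=1$ and $L=\delta2^{-p}$. Then $N=\lceil8R\rceil+1=O(Q^{1/p})$.

An outer step starts at an iterate $x$ with $\|g(x)\|\le2$. The map $G(z)=g(z)+z-x$ is strongly monotone with modulus 1, so its zero $z_*$ satisfies $\|z-z_*\|\le\|G(z)\|$ for all $z$.

Start from $z=x$, and put $\eta=\|G(z)\|$. Accept a point $z^+$ which minimizes, over the ball of radius $\eta$ about $z$, the norm of the Taylor polynomial of $G$ of degree $p-1$ at $z$. The ball contains $z_*$, so

$$\|G(z^+)\|\le2L\eta^p/p!\le\delta\eta^2/4 .$$

Repeat this until $\|G(z)\|\le\delta/N$, and then begin the next outer step at $z$. Each outer step takes $O(\log\log Q)$ iterations.

Every point accepted during the outer step has $\|G(z)\|\le\delta$ and

$$\|g(z)\|\le\|z_*-x\|+2\|G(z)\|\le\|g(x)\|+2\|G(z)\| .$$

So all gradient norms in the first $N$ outer steps are at most $1+4\delta\le\min\{B,2\}$.

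If an outer step ends with $\|g(z)\|>1/2$, then

$$f(x)-f(z)\ge\langle g(z),g(z)-G(z)\rangle\ge\tfrac18 .$$

Since $f(x_0)-\min f\le R$, this cannot happen $N$ times. ∎

## 5. Discussion of the Assumptions

1. Some restriction on rejected points is necessary. If their derivatives could be used freely, any algorithm would become norm-decreasing by reporting its best point so far. The dimension must exceed the number of trials for the same reason, since $n$ trials reveal $f$ completely. We have not considered randomized methods.

2. As usual for these classes, only the Lipschitz constant of the $p$-th derivative is prescribed. Our examples for $p\ge2$ have large Hessians, and those of Theorem 3.2 also have large fourth derivatives. The bounds of [12] are unaffected by these quantities. Theorem 3.2 shows that for $p\ge4$ every guarantee for a norm-decreasing method must involve further information about $f$. It does not exclude convergence on each individual function.

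3. For fixed $B>1$ we have not closed two gaps. The optimal exponent of $Q$ lies in $[1/3,1/2]$ for $p=2$, and in $[1/4,1/3]$ for $p=3$.
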